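\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\cB{{\mathcal{B}}}
\def\cE{{\mathcal{E}}}
\def\cG{{\mathcal{G}}}
\def\cL{{\mathcal{L}}}
\def\cN{{\mathcal{N}}}
\def\bw{{\mathbf{w}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{How to cut a cake with weighted Gram matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest margin $\Delta$ of a hyper envy-free division among $n$ players with positive shares. Ch\`eze and Amodei bounded $\Delta$ from below by means of the Gram matrix of the players' densities. We show that every bound based on this matrix alone can miss $\Delta$ by an arbitrarily large factor, and that weighted Gram matrices remove this defect.\\
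The supremum of our bounds over all weights is within an explicit factor of $\Delta$. This factor is $n/2$ for equal shares, and it is best possible for every vector of shares. With one weight per player the supremum is exactly $\Delta$.\\
We also give a closed formula, in terms of recursively defined Gram matrices, that determines $\Delta$ up to a factor depending only on $n$ and on the shares. When the necessary integrals can be computed, a finite procedure reduces this factor to $1+\varepsilon$.
\end{abstract}

\maketitle

\section*{Introduction}

Let $X$ be a measurable space, the cake, to be shared among $n\geq2$ players. The preferences of the $i$-th player are described by a non-atomic probability measure $\mu_i$. A division is a measurable partition $X=\sqcup_{j=1}^nX_j$, and $\big(\mu_i(X_j)\big)$ is called its \emph{sharing matrix}.

Barbanel \cite{BarSuper} proved that one can achieve $\mu_i(X_i)>1/n>\mu_i(X_j)$ for all $i\neq j$ exactly when the measures are linearly independent. Such a division is called super envy-free. In \cite{BarPoss} he considered a more general requirement, later named \emph{hyper envy-freeness} in \cite{CA}. We are given positive shares $p=(p_1,\ldots,p_n)^T$ with sum $1$ and a matrix $K=(k_{ij})$, and we ask for a division such that
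$$\mu_i(X_j)=p_j+\delta k_{ij}\quad\textrm{for all } i,j,$$
with some margin $\delta>0$. In other words $P+\delta K$ has to be a sharing matrix, where all the rows of $P$ are equal to $p^T$.

\begin{Def}
The matrix $K$ is \emph{proper} if its rows have sum $0$ and if $y^TK=0$ whenever $\sum_iy_i\mu_i=0$. For a proper matrix $K\neq0$, the \emph{optimal margin} is
$$\Delta=\max\{\delta\geq0 : P+\delta K \textrm{ is a sharing matrix}\}.$$
\end{Def}

Barbanel's theorem says that a positive margin exists if and only if $K$ is proper. \emph{Throughout the article $K$ is proper and nonzero, and the players are numbered so that $0<p_1\leq p_2\leq\cdots\leq p_n$.}

Ch\`eze and Amodei asked how large the margin can be. Let $\mu=\mu_1+\cdots+\mu_n$, let $f$ be the column vector of the densities $f_i=d\mu_i/d\mu$, and let $G=\int_Xff^Td\mu$ be their Gram matrix, with pseudo-inverse $G^+$. The main result of \cite{CA}, Theorem 14 there, is
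$$\Delta\geq\cB:=\frac{p_1}{\max_{ij}|(G^+K)_{ij}|}.$$
It extends a construction of Webb \cite{Webb} for super envy-free division, which starts from a partition with an invertible sharing matrix. Ch\`eze \cite{Cheze} later analysed Webb's construction in terms of the smallest singular value of that matrix. These results do not compare, in general, the margin they produce with $\Delta$. This leaves the following question:\\

\emph{How close to the optimal margin can we get with Gram matrices?}\\

We replace $G$ by $G_w=\int_Xw\,ff^Td\mu$, where $w$ is a positive function, and we obtain a lower bound $\cB(w)$ on $\Delta$ with $\cB(1)\geq\cB$. Our answer is as follows.
\begin{itemize}
\item Without weights no guarantee is possible. For equal shares and every $n$, there are super envy-free problems with $\Delta\geq\varepsilon$ on which $\cB$, and every other valid bound computed from $G$, $K$ and $p$, is at most $2\varepsilon^2$ (Proposition~\ref{prop:G}).
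\item With one weight we have
$$\sup_w\cB(w)\leq\Delta\leq\gamma(p)\sup_w\cB(w),\qquad \gamma(p)=\frac12+\frac12\sqrt{\frac{(1-p_1)(1-p_2)}{p_1p_2}},$$
and $\gamma(p)$ is the best constant for every $p$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}). It equals $1$ for two players and $n/2$ for equal shares.
\item With one weight per player, the supremum of the bounds is exactly $\Delta$ (Theorem~\ref{thm:main}).
\item An explicit weight, independent of $K$ and $p$, gives a closed formula which is within a factor $\sqrt{2n}\,(1-p_1)/p_1$ of $\Delta$ for all measures (Theorem~\ref{thm:explicit}). Up to an absolute constant, no formula using the same Gram matrices has a better factor when $n\geq3$ (Proposition~\ref{prop:H}). The same weight leads to a procedure approximating $\Delta$ with any relative accuracy (Theorem~\ref{thm:algo}).
\end{itemize}

Several ingredients are known. The description of sharing matrices by linear inequalities belongs to the theory of comparison of experiments \cite{Bla53}; see \cite{Wol,GW} for partitions. It expresses $\Delta$ as an infimum, so each choice of a dual variable gives an upper bound on $\Delta$, whereas each of our weights gives a lower bound. Two-sided estimates for the max-min problem, which involves only the diagonal of the sharing matrix, are given in \cite{Legut,DD}. Our explicit weight is an approximate form of Lewis's change of density \cite{Lewis}, obtained by the iteration of Cohen and Peng \cite{CP}. Other borrowed arguments are credited where they are used.\\

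The article is organized as follows. Section~\ref{sec:tools} collects the tools. In Section~\ref{sec:main} we prove the main theorem and show that its constant is optimal. Section~\ref{sec:eff} contains the explicit bounds and the approximation procedure.

\section{A toolbox}\label{sec:tools}

We write $e=(1,\ldots,1)^T$ and $J=ee^T/n$, and $e_1,\ldots,e_n$ is the canonical basis of $\RR^n$. The $j$-th column of a matrix $C$ is denoted by $C_j$.

Let $V$ be the orthogonal complement of the space of relations $\{y:\sum_iy_i\mu_i=0\}$, and let $r=\dim V\leq n$. The proper matrices form the vector space
$$\cE=\{C\in M_n(\RR): Ce=0 \textrm{ and } C_j\in V \textrm{ for all } j\}.$$
A vector $y$ is a relation if and only if $y^Tf=0$ almost everywhere. Hence $f\in V$ almost everywhere and $e=\int_Xf\,d\mu\in V$. After changing $f$ on a null set, we may assume that $f(x)$ is a probability vector in $V$ for every $x$. Note that $\mu(X)=n$.

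\begin{Def}
A \emph{rule} is a measurable map $\eta:X\to\RR^n$ such that $\eta_j\geq0$ and $\sum_j\eta_j=1$ almost everywhere. We set $M(\eta)=\int_Xf\eta^Td\mu=\big(\int_X\eta_j\,d\mu_i\big)$.
\end{Def}

\begin{Thm}[Dvoretzky, Wald, Wolfowitz \cite{DWW}]\label{thm:DWW}
The sharing matrices are exactly the matrices $M(\eta)$, where $\eta$ is a rule. They form a compact convex set.
\end{Thm}

The constant rule $p$ gives $M(p)=P$. Thus $\Delta$ is well defined, and $P+\delta K$ is a sharing matrix for all $\delta\in[0,\Delta]$. Moreover $M(\eta)-P\in\cE$ for every rule $\eta$.

The next lemma is the easy half of the duality mentioned in the introduction. For $Y\in M_n(\RR)$ we set
$$\cN(Y)=\int_X\Big(\max_j(Y^Tf)_j-p^TY^Tf\Big)d\mu.$$

\begin{Lem}\label{lem:dual}
Let $Y\in M_n(\RR)$. Among all sharing matrices $M$, the quantity $\tr(Y^TM)$ is maximized by the division which gives each $x$ to the first player $j$ maximizing $(Y^Tf(x))_j$. Furthermore,
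$$\Delta\,\tr(Y^TK)\leq\cN(Y).$$
\end{Lem}

\begin{proof}
We have $\tr(Y^TM(\eta))=\int_X\eta^TY^Tf\,d\mu\leq\int_X\max_j(Y^Tf)_j\,d\mu$, with equality for the stated division. Apply this with $M(\eta)=P+\Delta K$ and subtract $\tr(Y^TP)=\int_Xp^TY^Tf\,d\mu$.
\end{proof}

\begin{Def}
A \emph{weight} is a measurable function $w$ on $X$ with $0<\inf w\leq\sup w<\infty$. Its Gram matrix is $G_w=\int_Xw\,ff^Td\mu$.
\end{Def}

Equivalently, $G_w$ is the Gram matrix of the densities of the $\mu_i$ when the reference measure $\mu$ is replaced by $w^{-1}\mu$. Since $y^TG_wy=\int_Xw\,(y^Tf)^2d\mu$, this matrix is positive semi-definite with image $V$. So $G_wG_w^+$ and $G_w^+G_w$ act as the identity on $V$.

\begin{Lem}\label{lem:lift}
Let $C\in\cE$.
\begin{enumerate}
\item For every weight $w$, the bounded function $h=w\,C^TG_w^+f$ satisfies $e^Th=0$ and $\int_Xfh^Td\mu=C$.
\item If $C\neq0$, then on a set of positive measure the vector $C^Tf$ has both a positive and a negative coordinate.
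\end{enumerate}
\end{Lem}

\begin{proof}
The first item follows from $Ce=0$ and $G_wG_w^+C=C$. For the second, $\int_Xf(C^Tf)^Td\mu=GC\neq0$, so $C^Tf$ is not zero almost everywhere, and its coordinates have sum $0$.
\end{proof}

The constant $\gamma(p)$ comes from the following inequality. For equal shares it is a consequence of von Sz\H{o}kefalvi Nagy's inequality between the variance and the range, of which weighted versions are given in \cite{Gutman}. We put $a_j=(1-p_j)/p_j$, so that $\gamma(p)=(1+\sqrt{a_1a_2})/2$.

\begin{Lem}\label{lem:var}
Let $u\in\RR^n$ satisfy $p^Tu=0$, and set $\alpha=\max_ju_j$ and $\beta=-\min_ju_j$. Then
$$\alpha\beta\leq\gamma(p)\sum_jp_ju_j^2\qquad\textrm{and}\qquad 0\leq\alpha\leq\beta/p_1.$$
\end{Lem}

\begin{proof}
We may assume $u\neq0$. Then $\alpha=u_i>0$ and $\beta=-u_l>0$ for some $i\neq l$. Set $s=\sqrt{a_l}$, $t=\sqrt{a_i}$ and $v=se_i/p_i-te_l/p_l-(s-t)e$. We have
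$$\sum_jp_ju_jv_j=s\alpha+t\beta,\qquad\sum_jp_jv_j^2=\frac{s^2}{p_i}+\frac{t^2}{p_l}-(s-t)^2=2st(1+st).$$
By the Cauchy--Schwarz inequality,
$$4st\,\alpha\beta\leq(s\alpha+t\beta)^2\leq2st(1+st)\sum_jp_ju_j^2.$$
As $st\leq\sqrt{a_1a_2}$, the first inequality follows. For the second one, all the terms of the sum $\beta=\sum_jp_j(u_j+\beta)$ are nonnegative, so $\beta\geq p_i\alpha\geq p_1\alpha$.
\end{proof}

\section{Hyper envy-free divisions and a sharp bound}\label{sec:main}

\subsection{Sufficient conditions on the margin}

Suppose that $h:X\to\RR^n$ is bounded, measurable and satisfies
\begin{equation}\label{eq:lift}
e^Th=0,\qquad\int_Xfh^Td\mu=K.
\end{equation}
Since $K\neq0$, some coordinate of $h$ is negative on a set of positive measure. Hence
$$\delta(h)=\Big(\max_j\ \esssup_{x\in X}\frac{-h_j(x)}{p_j}\Big)^{-1}$$
is a positive real number. It is the largest $\delta$ for which $p+\delta h$ is a rule. As $M(p+\delta h)=P+\delta K$, Theorem~\ref{thm:DWW} gives
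\begin{equation}\label{eq:valid}
0<\delta(h)\leq\Delta.
\end{equation}

Lemma~\ref{lem:lift} provides a solution of \eqref{eq:lift} for each weight. We can also use a vector of weights $\bw=(w_1,\ldots,w_n)^T$, one for each player. Set
$$Q=\diag(\bw)-\frac{\bw\bw^T}{e^T\bw},\qquad\textrm{so that}\qquad(Qg)_j=w_j\Big(g_j-\frac{\bw^Tg}{e^T\bw}\Big).$$
At each point of $X$ this matrix is positive semi-definite with kernel $\RR e$. Consider the linear map
$$\cG_\bw:\cE\to\cE,\qquad\cG_\bw(C)=\int_Xff^TC\,Q\,d\mu.$$
We have $\tr\big(D^T\cG_\bw(C)\big)=\int_X(C^Tf)^TQ\,(D^Tf)\,d\mu$. Thus, in an orthonormal basis of $\cE$, the map $\cG_\bw$ is a Gram matrix of size $r(n-1)$. By the second item of Lemma~\ref{lem:lift} it is positive definite, hence invertible.

\begin{Def}
For a weight $w$ and a vector of weights $\bw$ we set
$$h_w=w\,K^TG_w^+f,\qquad h_\bw=Q\,\big(\cG_\bw^{-1}(K)\big)^Tf.$$
Both functions satisfy \eqref{eq:lift}. The \emph{Gram bounds} are $\cB(w)=\delta(h_w)$ and $\cB(\bw)=\delta(h_\bw)$.
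\end{Def}

We can now state the main result.

\begin{Thm}\label{thm:main}
For all non-atomic probability measures $\mu_1,\ldots,\mu_n$, all positive shares $p$ and every proper matrix $K\neq0$ we have:
\begin{enumerate}
\item $P+\delta K$ is a sharing matrix for every weight $w$ and every $0\leq\delta\leq\cB(w)$. Moreover $\cB(1)\geq\cB$.
\item $\displaystyle\sup_w\cB(w)\geq\Delta/\gamma(p)$.
\item $\displaystyle\sup_\bw\cB(\bw)=\Delta$.
\end{enumerate}
\end{Thm}

\begin{proof}
(1) The first assertion is \eqref{eq:valid}; in particular $\Delta>0$. For $w=1$, the $j$-th coordinate of $h_w$ is $\sum_i(G^+K)_{ij}f_i$. This is a convex combination of entries of $G^+K$, so $\cB(1)\geq\cB$.\\

(2) Write $\gamma=\gamma(p)$ and fix $0<\delta<\Delta/\gamma$. We look for a weight which is small where the corresponding linear function of $f$ is very negative. For $C\in\cE$ and $x\in X$ define
$$u_j=\frac{(C^Tf)_j}{p_j},\qquad\alpha=\max_ju_j,\qquad\beta=-\min_ju_j,\qquad w_C=\frac1{1+\beta}.$$
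We have $p^Tu=0$, so $\beta$ is nonnegative. It is also bounded, and thus $w_C$ is a weight. The map
$$\Psi:\cE\to\cE,\qquad\Psi(C)=G_{w_C}C-\delta K$$
is continuous by dominated convergence. We show that it has a zero.

Equip $\cE$ with the inner product $\langle C,D\rangle=\sum_{ij}c_{ij}d_{ij}/p_j$. The two inequalities of Lemma~\ref{lem:var} give
$$\langle G_{w_C}C,C\rangle=\int_X\frac{\sum_jp_ju_j^2}{1+\beta}\,d\mu\geq\frac1\gamma\int_X\Big(\alpha-\frac{\alpha}{1+\beta}\Big)d\mu\geq\frac1\gamma\Big(\int_X\alpha\,d\mu-\frac n{p_1}\Big).$$
For $Y=C\diag(p)^{-1}$ we have $Y^Tf=u$, so Lemma~\ref{lem:dual} reads $\Delta\langle K,C\rangle\leq\int_X\alpha\,d\mu$. Therefore
$$\langle\Psi(C),C\rangle\geq\Big(\frac1\gamma-\frac\delta\Delta\Big)\int_X\alpha\,d\mu-\frac n{\gamma p_1}.$$
The function $C\mapsto\int_X\alpha\,d\mu$ is continuous and positively homogeneous, and by Lemma~\ref{lem:lift} it is positive for $C\neq0$. Hence $\langle\Psi(C),C\rangle>0$ on the sphere of some large radius $\rho$ centred at $0$.

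If $\Psi$ had no zero in the closed ball of radius $\rho$, Brouwer's theorem would give a fixed point of $C\mapsto-\rho\,\Psi(C)/\langle\Psi(C),\Psi(C)\rangle^{1/2}$. This point would lie on the sphere and satisfy $\langle\Psi(C),C\rangle<0$, a contradiction.

So let $\Psi(C)=0$ and $w=w_C$. The columns of $C$ are in $V$, so $C=\delta G_w^+K$ and $\delta h_w=w\,C^Tf$. The $j$-th coordinate of this function is $p_ju_j/(1+\beta)\geq-p_j$. Thus $\cB(w)\geq\delta$, and the second item is proved.\\

(3) By \eqref{eq:valid} we have $\cB(\bw)\leq\Delta$. Fix $0<\delta<\Delta$. We first realize $P+\delta K$ by an exponential rule, using the standard minimization argument for exponential families, and then we read the weights off this rule. For $C\in\cE$ put
$$g=C^Tf,\qquad\ell=\log\sum_jp_j\exp(g_j),\qquad\Phi(C)=\int_X\ell\,d\mu-\tr\big(C^T(P+\delta K)\big).$$
Since $\ell\geq\max_jg_j+\log p_1$, Lemma~\ref{lem:dual} gives
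$$\Phi(C)\geq(1-\delta/\Delta)\,\cN(C)+n\log p_1.$$
The function $\cN$ is continuous and positively homogeneous, and by Lemma~\ref{lem:lift} it is positive on $\cE\setminus\{0\}$. So the differentiable function $\Phi$ attains its minimum at some $C\in\cE$.

For this $C$, consider the rule $\eta_j=p_j\exp(g_j-\ell)$. The derivative of $\Phi$ in a direction $D\in\cE$ is $\tr\big(D^T(M(\eta)-P-\delta K)\big)$, and it vanishes. As $M(\eta)-P-\delta K$ itself belongs to $\cE$, we get $M(\eta)=P+\delta K$.

Let $\psi(y)=(\exp(y)-1)/y$, with $\psi(0)=1$. This function is continuous and positive, and $g$ and $\ell$ are bounded. Hence the functions $w_j=p_j\psi(g_j-\ell)$ are weights, and
$$\eta_j-p_j=w_j(g_j-\ell).$$
Summing over $j$ gives $\ell=\bw^Tg/e^T\bw$, so that $\eta-p=Qg$. It follows that $\cG_\bw(C)=M(\eta)-P=\delta K$, and then $\delta h_\bw=\eta-p$. Since $\eta$ is a rule, $\cB(\bw)\geq\delta$.
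\end{proof}

\subsection{Necessary losses}

In the examples below the cake is a finite union of intervals, and every measure has a constant density on each interval. We describe such a cake by its \emph{mass matrix}, whose $l$-th column $m_l$ lists the values of the $l$-th interval for the $n$ players. On this interval $f=m_l/e^Tm_l$, and so $G=\sum_lm_lm_l^T/e^Tm_l$.

We first show that the second item of Theorem~\ref{thm:main} cannot be improved.

\begin{Prop}\label{prop:sharp}
For every $n\geq2$ and all positive shares $p$, there are measures and a proper matrix $K\neq0$ such that $\sup_w\cB(w)=\Delta/\gamma(p)$.
\end{Prop}

\begin{proof}
Write $\gamma=\gamma(p)$, $s=\sqrt{a_2}$, $t=\sqrt{a_1}$, $\varepsilon=1/(ta_2)$ and
$$z=s(e_1-p)-t(e_2-p).$$
Then $e^Tz=0$, $z_1=2\gamma t\,p_1$ and $z_2=-2\gamma s\,p_2$. Take three intervals $I_1,I_2,I_3$ with the values
$$\frac{(\varepsilon s,\,0,\,1)}{1+\varepsilon s}\ \textrm{ for }\mu_1,\qquad\frac{(0,\,\varepsilon t,\,1)}{1+\varepsilon t}\ \textrm{ for }\mu_2=\cdots=\mu_n,$$
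and let $K=\frac{\varepsilon}{1+\varepsilon s}\,e_1z^T$. Only $\mu_1$ charges $I_1$, so $\mu_1$ occurs in no relation and $K$ is proper.

Let $\eta$ be equal to $e_1$ on $I_1$, to $e_2$ on $I_2$, and to $p-\varepsilon t(e_2-p)$ on $I_3$. The second coordinate of this last vector is $0$ and the others are positive, so $\eta$ is a rule. The first row of $M(\eta)-P$ is $\varepsilon z^T/(1+\varepsilon s)$, and its other rows vanish. Hence $\Delta\geq1$.

Now let $w$ be any weight and $\delta=\cB(w)$. The form of $K$ shows that $h_w=\varphi z$ for a scalar function $\varphi$. The first two coordinates of $p+\delta\varphi z$ are nonnegative, so almost everywhere
$$-\frac1{2\gamma t}\leq\delta\varphi\leq\frac1{2\gamma s}.$$
The signed measure $\nu=(1+\varepsilon s)\mu_1-(1+\varepsilon t)\mu_2$ is positive on $I_1$ with mass $\varepsilon s$, negative on $I_2$ with mass $-\varepsilon t$, and zero on $I_3$. By \eqref{eq:lift} we have $\int_X\varphi\,d\nu=\varepsilon$. Thus
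$$\delta\varepsilon\leq\frac{\varepsilon s}{2\gamma s}+\frac{\varepsilon t}{2\gamma t}=\frac\varepsilon\gamma.$$
So $\cB(w)\leq1/\gamma\leq\Delta/\gamma$ for every $w$, and Theorem~\ref{thm:main} gives the equality.
\end{proof}

Next we show that the unweighted matrix $G$ does not determine even the order of magnitude of $\Delta$. Up to a scalar, the matrix $K$ below is the one of super envy-free division.

\begin{Prop}\label{prop:G}
Let $n\geq2$, $p=e/n$, $K=I-J$ and $0<\varepsilon<1$. There are two cakes with the same invertible Gram matrix $G$ such that $\Delta\geq\varepsilon$ for the first and $\Delta\leq2\varepsilon^2$ for the second. Hence every lower bound on $\Delta$ which is valid for all cakes and depends only on $(G,K,p)$ is at most $2\varepsilon^2$ on the first cake.
\end{Prop}

\begin{proof}
Put $W=J+\varepsilon(I-J)$ and $\lambda=2\varepsilon^2-\varepsilon^4$. Consider the mass matrices
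$$\big(\,(1-\varepsilon^2)W\ \big|\ \varepsilon^2I\,\big)\qquad\textrm{and}\qquad\big(\,\lambda I\ \big|\ (1-\lambda)e\,\big).$$
Their Gram matrices are $(1-\varepsilon^2)WW^T+\varepsilon^2I$ and $\lambda I+(1-\lambda)J$. Both are equal to $J+\lambda(I-J)$.

In the first cake, give the $j$-th interval of each block to the $j$-th player. The sharing matrix is $J+(\varepsilon+\varepsilon^2-\varepsilon^3)K$, so $\Delta\geq\varepsilon$. In the second cake, a division with margin $\delta$ satisfies $\delta=\mu_1(X_1)-\mu_2(X_1)\leq\lambda$.
\end{proof}

\section{Effective bounds}\label{sec:eff}

The weights in the proof of Theorem~\ref{thm:main} come from a fixed point or from a minimization. In this section we work with weights given by a formula.

\subsection{How to choose an explicit weight}

If $H$ is positive semi-definite with image $V$, then $\|v\|_H=(v^TH^+v)^{1/2}$ is a norm on $V$. We write $H\preceq H'$ when $H'-H$ is positive semi-definite. For two matrices with image $V$ this implies $\|v\|_{H'}\leq\|v\|_H$.

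\begin{Def}
Let $\lambda$ be the smallest nonzero eigenvalue of $G$. We set $H_0=\lambda G$ and, for every integer $t\geq1$,
$$\omega_t(x)=\frac1{\|f(x)\|_{H_{t-1}}},\qquad H_t=G_{\omega_t},\qquad\tau_t=(n/\lambda)^{2^{-t}}.$$
\end{Def}

Each $\omega_t$ is a weight, because $f$ takes its values in a compact subset of $V\setminus\{0\}$. This is the iteration of \cite{CP} for the $\ell_1$ Lewis weights. The next lemma adapts their contraction argument and the usual properties of these weights to our setting.

\begin{Lem}\label{lem:lewis}
For every $t\geq1$ we have:
\begin{enumerate}
\item $H_{t-1}\preceq H_t\preceq\tau_tH_{t-1}$.
\item $\int_X\omega_t^{-1}d\mu\leq r\tau_t$.
\item $|\omega_t\,v^TH_t^+f|\leq\|v\|_{H_t}$ on $X$, for all $v\in V$.
\item $\big\|\int_X\varphi f\,d\mu\big\|_{H_t}^2\leq\int_X\varphi^2\omega_t^{-1}d\mu$, for every bounded measurable function $\varphi$.
\end{enumerate}
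\end{Lem}

\begin{proof}
(1) The matrix $G$ is positive semi-definite and stochastic, so its nonzero eigenvalues lie in $[\lambda,1]$. Since $1/n\leq f^Tf\leq1$, we get $1/(n\lambda)\leq\|f\|_{H_0}^2\leq1/\lambda^2$. This means $\lambda\leq\omega_1\leq\tau_1\lambda$, which gives the case $t=1$. If the statement holds for $t$, then $\omega_t\leq\omega_{t+1}\leq\sqrt{\tau_t}\,\omega_t$. As $\sqrt{\tau_t}=\tau_{t+1}$, it holds for $t+1$.

(2) We have $\int_X\omega_t^{-1}d\mu=\int_X\omega_t\,f^TH_{t-1}^+f\,d\mu=\tr(H_{t-1}^+H_t)\leq r\tau_t$.

(3) We have $|v^TH_t^+f|\leq\|v\|_{H_t}\|f\|_{H_t}\leq\|v\|_{H_t}\|f\|_{H_{t-1}}$.

(4) Put $v=\int_X\varphi f\,d\mu$ and $y=H_t^+v$. By the Cauchy--Schwarz inequality,
$$\|v\|_{H_t}^2=\int_X\varphi\,y^Tf\,d\mu\leq\Big(\int_X\varphi^2\omega_t^{-1}d\mu\Big)^{1/2}(y^TH_ty)^{1/2},$$
and $y^TH_ty=\|v\|_{H_t}^2$.
\end{proof}

\begin{Thm}\label{thm:explicit}
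For $t\geq1$ set
$$\cL_t=\min_{j:\,K_j\neq0}\frac{p_j}{\sqrt{(K^TH_t^+K)_{jj}}},\qquad\Gamma_t=\sqrt{r\tau_t}\ \frac{1-p_1}{p_1}.$$
Then
$$\cL_t\leq\cB(\omega_t)\leq\Delta\leq\Gamma_t\,\cL_t.$$
If moreover $t\geq\log_2\log_2(n/\lambda)$, then $\tau_t\leq2$ and $\Gamma_t\leq\sqrt{2n}\,(1-p_1)/p_1$.
\end{Thm}

\begin{proof}
Note that $(K^TH_t^+K)_{jj}=\|K_j\|_{H_t}^2$. By the third item of Lemma~\ref{lem:lewis}, the $j$-th coordinate of $h_{\omega_t}$ is at most $\|K_j\|_{H_t}$ in absolute value. So $\cL_t\leq\cB(\omega_t)\leq\Delta$.

Now let $\eta$ be a rule with $M(\eta)=P+\Delta K$. Then $\Delta K_j=\int_X(\eta_j-p_j)f\,d\mu$, and $|\eta_j-p_j|\leq\max(p_j,1-p_j)\leq1-p_1$. The fourth and second items of the lemma give, for all $j$,
$$\Delta\,\|K_j\|_{H_t}\leq(1-p_1)\sqrt{r\tau_t}\leq\Gamma_t\,p_j.$$
Hence $\Delta\leq\Gamma_t\cL_t$. The last assertion follows from the definition of $\tau_t$.
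\end{proof}

Thus, once $\tau_t\leq 2$, the number $\max(\cB,\cL_t)$ is an explicit margin which is never smaller than $\cB$ and whose loss is bounded independently of the measures and of $K$. On the first cake of Proposition~\ref{prop:G} we get $\cL_t\geq\varepsilon/\big((n-1)\sqrt{2n}\big)$, while $\cB\leq2\varepsilon^2$.

For independent measures, $\Gamma_t$ tends to $\sqrt n\,(1-p_1)/p_1$ as $t\to\infty$. The next result shows that this value is optimal up to a factor which tends to $2$ as $n\to\infty$.

\begin{Prop}\label{prop:H}
Let $n\geq3$ and let $p$ be any vector of positive shares. Let $\cL$ be a lower bound on $\Delta$ which is valid for all cakes and depends only on $K$, $p$ and the matrices $G,H_1,H_2,\ldots$ Then there is an instance, with linearly independent measures, on which
$$\Delta\geq\frac{\sqrt{n-1}-1}{2}\cdot\frac{1-p_1}{p_1}\ \cL.$$
\end{Prop}

\begin{proof}
For an orthogonal matrix $U$ with $Ue=e$, set $W_U=J+(U-J)/n$. The matrix $U-J$ has operator norm $1$, so $W_U$ has nonnegative entries and is doubly stochastic. Its inverse is $J+n(U^T-J)$.

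Consider the cake with mass matrix $W_U$. Its Gram matrix is $G=W_UW_U^T=J+(I-J)/n^2$, and $\|f\|_G=1$ everywhere. By induction every $\omega_t$ is a constant which does not depend on $U$. Hence $G,H_1,H_2,\ldots$ do not depend on $U$.

The sharing matrices of this cake are the products $W_US$ with $S$ row stochastic. Let $m=\lfloor n/2\rfloor$, $y=e_1+\cdots+e_m$ and $K=W_I\,y\,(e_1-p)^T$. Since $W_U^{-1}P=P$ and $W_U^{-1}W_I=U^T$, the margin $\delta$ is attainable if and only if
$$S=P+\delta\,U^Ty\,(e_1-p)^T$$
has nonnegative entries. For $U=I$ this holds with $\delta=1$, so $\Delta\geq1$.

Now choose $U$ so that $U(e_1-e/n)$ is a negative multiple of $y-(m/n)e$. This is possible because both $e_1-e/n$ and $y-(m/n)e$ are orthogonal to $e$. Their squared lengths are $(n-1)/n$ and $m(n-m)/n$, so
$$(U^Ty)_1=-b,\qquad b=\frac{\sqrt{m(n-m)(n-1)}-m}{n}.$$
We claim that $b\geq(\sqrt{n-1}-1)/2$. For even $n$ this is an equality. For odd $n$ we have $b=(n-1)(\sqrt{n+1}-1)/(2n)$, and the claim is equivalent to $\sqrt{n-1}\,(n-\sqrt{n^2-1})\leq1$. This holds because $n-\sqrt{n^2-1}\leq1/n$.

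The entry $(1,1)$ of $S$ is $p_1-\delta b(1-p_1)$. So on this second cake $\cL\leq\Delta\leq p_1/\big(b(1-p_1)\big)$. As $\cL$ takes the same value on both cakes, the cake with $U=I$ is the required instance.
\end{proof}

In \cite[Corollary 15]{CA} the margin is also bounded from below in terms of $\max_{ij}|k_{ij}|$ and of the distance from $G$ to the singular matrices. If we measure independence in total variation instead, we obtain a bound of this type which, for equal shares, is optimal up to a factor $2$ on every cake.

\begin{Prop}
Suppose that the measures are linearly independent, and set
$$\sigma=\min\Big\{\int_X|y^Tf|\,d\mu\ :\ \sum_i|y_i|=1\Big\},\qquad\kappa=\max_{ij}|k_{ij}|.$$
Then $\displaystyle\Delta\geq\frac{np_1\,\sigma}{2(n-1)\kappa}$. If $p=e/n$, there is a proper matrix $K$ with $\kappa=1$ and $\displaystyle\Delta\leq\frac{\sigma}{n-1}$.
\end{Prop}

\begin{proof}
On the span of the $f_i$ in $L^1(\mu)$, the linear form $y^Tf\mapsto y^TK_j$ has norm at most $\kappa/\sigma$. By the Hahn--Banach theorem there is a function $\varphi_j$ with $|\varphi_j|\leq\kappa/\sigma$ and $\int_X\varphi_jf\,d\mu=K_j$. The functions $h_j=\varphi_j-\frac1n\sum_l\varphi_l$ satisfy \eqref{eq:lift}, and $|h_j|\leq2(1-1/n)\kappa/\sigma$. The lower bound follows from \eqref{eq:valid}.

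Now let $p=e/n$, let $y$ attain $\sigma$, and choose $v\in\{-1,1\}^n$ with $y^Tv=1$. Let $\xi$ have $\lfloor n/2\rfloor$ coordinates equal to $1$, as many equal to $-1$, and one equal to $0$ if $n$ is odd. Take $K=v\xi^T$. If $M(\eta)=P+\Delta K$, then
$$2\lfloor n/2\rfloor\,\Delta=y^TM(\eta)\,\xi=\int_X(y^Tf)(\eta^T\xi)\,d\mu\leq\sigma.\qedhere$$
\end{proof}

\subsection{How to approach the optimal margin}

To go beyond the barrier of Proposition~\ref{prop:H} we need more information than the matrices $H_t$. We average some of the divisions of Lemma~\ref{lem:dual}, and then we cancel the remaining error exactly with $H_t$. The divisions are chosen as in Blackwell's approachability argument \cite{Bla56}. The use of an ellipsoidal norm to obtain a relative accuracy is an idea found in \cite{Nes}.

Fix integers $t,N\geq1$ and a trial value $\delta>0$. Start from $R^{(0)}=0$. For $s=1,\ldots,N$, let $M^{(s)}$ be the sharing matrix of the division associated in Lemma~\ref{lem:dual} with $Y=H_t^+R^{(s-1)}$, and put
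$$R^{(s)}=R^{(s-1)}+P+\delta K-M^{(s)}\in\cE.$$
Finally set
$$R=R^{(N)}/N,\qquad\theta=\max_j\frac{\|R_j\|_{H_t}}{p_j},\qquad\cB_N(\delta)=\frac{\delta}{1+\theta}.$$

\begin{Thm}\label{thm:algo}
We have $\cB_N(\delta)\leq\Delta$ for every $\delta>0$. Let $\varepsilon>0$ and $N\geq2r\tau_t/(p_1\varepsilon)^2$, and let $\delta_i=(1+\varepsilon)^i\cL_t$ for the integers $0\leq i\leq\log\Gamma_t/\log(1+\varepsilon)$. Then
$$\frac{\Delta}{(1+\varepsilon)^2}\leq\max_i\cB_N(\delta_i)\leq\Delta.$$
\end{Thm}

\begin{proof}
Let $\bar\eta$ be the average of the indicator rules of the $N$ divisions, so that $M(\bar\eta)+R=P+\delta K$. Put
$$\eta=\frac{\bar\eta+\theta p+\omega_t\,R^TH_t^+f}{1+\theta}.$$
By the third item of Lemma~\ref{lem:lewis} and the definition of $\theta$, the coordinates of $\eta$ are nonnegative. By Lemma~\ref{lem:lift} their sum is $1$, and
$$M(\eta)=\frac{M(\bar\eta)+\theta P+R}{1+\theta}=P+\cB_N(\delta)K.$$
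This proves the first assertion.

Suppose now that $\delta\leq\Delta$, and write $\|C\|^2=\tr(C^TH_t^+C)=\sum_j\|C_j\|_{H_t}^2$ for $C\in\cE$. For two rules $\eta'$ and $\eta''$ we have $\sum_j(\eta'_j-\eta''_j)^2\leq2$. Lemma~\ref{lem:lewis} then gives $\|M(\eta')-M(\eta'')\|^2\leq2r\tau_t$. Since $P+\delta K$ is a sharing matrix, we get
$$\|P+\delta K-M^{(s)}\|^2\leq2r\tau_t,\qquad\tr\Big((R^{(s-1)})^TH_t^+\big(P+\delta K-M^{(s)}\big)\Big)\leq0,$$
where the second inequality comes from Lemma~\ref{lem:dual}. Hence $\|R^{(s)}\|^2\leq\|R^{(s-1)}\|^2+2r\tau_t$. It follows that $\|R\|^2\leq2r\tau_t/N\leq(p_1\varepsilon)^2$, so $\theta\leq\varepsilon$ and $\cB_N(\delta)\geq\delta/(1+\varepsilon)$.

By Theorem~\ref{thm:explicit}, one of the $\delta_i$ lies in $[\Delta/(1+\varepsilon),\Delta]$. Applying the last inequality to this value finishes the proof.
\end{proof}

\begin{Rem}
Once $\tau_t\leq2$, the number of divisions needed is bounded in terms of $n$, $p_1$ and $\varepsilon$ alone. The measures affect the count of steps only through the $\log_2\log_2(n/\lambda)$ reweightings. The procedure assumes that the integrals involved can be computed; it is not a protocol in the Robertson--Webb model. Its output is a rule, and in general Theorem~\ref{thm:DWW} is needed to turn this rule into a partition. For piecewise constant densities the rule is piecewise constant, and it is enough to cut each interval in the proportions $\eta_1,\ldots,\eta_n$.
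\end{Rem}

\begin{Ex}
In the example of \cite[Section 3]{CA}, the measures $\mu_1,\mu_2,\mu_3$ are uniform on $[0,1/10]$, $[1/10,1]$ and $[0,1]$ respectively, $p=e/3$ and
$$K=\begin{pmatrix}1&0&-1\\-1/3&1/9&2/9\\-1/5&1/10&1/10\end{pmatrix}.$$
The bound found there is $\cB=455/1536$, and the optimal margin $1/3$ is obtained separately by solving a system of inequalities. Take $w=1$. The function $h_w$ is constant on $[0,1/10)$ and on $(1/10,1]$, so by \eqref{eq:lift} its two values are the first two rows of $K$. Thus $\cB(1)=1/3=\Delta$.
\end{Ex}

\section*{Conclusion}

The quality of a Gram bound depends on the reference measure. The matrix $G$ alone gives no guarantee relative to the optimal margin. Optimizing over one weight loses exactly the factor $\gamma(p)$ in the worst case, and optimizing over one weight per player loses nothing. Our proof of the sharp one-weight bound relies on Brouwer's theorem, which suggests a further question:\\
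\emph{Can a weight $w$ with $\cB(w)\geq(1-\varepsilon)\Delta/\gamma(p)$ be found by an iteration as simple as the one defining $\omega_t$?}

\begin{thebibliography}{DWW51}

\bibitem[Bar96a]{BarPoss} J.~B. Barbanel. On the possibilities for partitioning a cake. \emph{Proc. Amer. Math. Soc.}, 124(11):3443--3451, 1996.

\bibitem[Bar96b]{BarSuper} J.~B. Barbanel. Super envy-free cake division and independence of measures. \emph{J. Math. Anal. Appl.}, 197(1):54--60, 1996.

\bibitem[Bla53]{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem[Bla56]{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem[CA17]{CA} G.~Ch\`eze and L.~Amodei. How to cut a cake with a Gram matrix. arXiv:1707.02871, 2017.

\bibitem[Ch\`e20]{Cheze} G.~Ch\`eze. Envy-free cake cutting: a polynomial number of queries with high probability. arXiv:2005.01982, 2020.

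\bibitem[CP14]{CP} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. arXiv:1412.0588, 2014.

\bibitem[DD13]{DD} M.~Dall'Aglio and C.~Di Luca. Bounds for $\alpha$-optimal partitioning of a measurable space based on several efficient partitions. arXiv:1308.3504, 2013.

\bibitem[DWW51]{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74, 1951.

\bibitem[GW20]{GW} S.~Gover and G.~Wolansky. On semi-discrete sub-partitions of vector-valued measures. arXiv:2007.03982, 2020.

\bibitem[Gut17]{Gutman} I.~Gutman, K.~C. Das, B.~Furtula, E.~Milovanovi\'c, and I.~Milovanovi\'c. Generalizations of Sz\H{o}kefalvi Nagy and Chebyshev inequalities with applications in spectral graph theory. \emph{Appl. Math. Comput.}, 313:235--244, 2017.

\bibitem[Leg88]{Legut} J.~Legut. Inequalities for $\alpha$-optimal partitioning of a measurable space. \emph{Proc. Amer. Math. Soc.}, 104(4):1249--1251, 1988.

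\bibitem[Lew78]{Lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem[Nes08]{Nes} Yu.~Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. \emph{Optim. Methods Softw.}, 23(1):109--128, 2008.

\bibitem[Web99]{Webb} W.~A. Webb. An algorithm for super envy-free cake division. \emph{J. Math. Anal. Appl.}, 239(1):175--179, 1999.

\bibitem[Wol19]{Wol} G.~Wolansky. Semi-discrete optimal transport. arXiv:1911.04348, 2019.

\end{thebibliography}

\end{document}
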